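# Learning Covariates That Were Never Labeled — A Sharp Logarithmic Threshold for Logistic Regression from a Contingency Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contingency table from a labeled cohort can be combined with an unlabeled survey to fit a logistic regression. The fitted model may include auxiliary covariates, which are never observed together with the response. We determine how many of them can be learned. Suppose that the table is formed from $r$ markers and that the covariate density is analytic in those markers, with radius parameter $\eta$. Such analyticity holds whenever the markers carry Gaussian assay error. Let $N$ be the smaller of the two sample sizes, and let $s$ of $p$ candidate covariates be relevant, with $\log p=o(\log N)$. There is a sharp threshold at
$$s^*=\frac1{2\,r!}\Big(\frac{\log N}{2\eta}\Big)^r .$$
Above it, for every covariate law and every table, two models with no auxiliary covariate in common are indistinguishable. Below it, after a small random perturbation of any covariate law, maximum likelihood recovers all coefficients with the optimal rate exponent. For arbitrary $p$ and a table of $K\gtrsim s$ cells, the best possible log sample size is of order $s^{1/r}+(s\log p)^{1/(r+1)}+(s\log p)/K$.

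## 1. Introduction

Cross-sectional estimates of HIV incidence depend on separating recent infections from long-standing ones. Population surveys record many predictors of recency, but not recency itself. Cohort studies know the time of infection, but they publish little more than a table on one or two biomarkers.

Sheng, Li, Bao and Li (2021) proposed to fit an individual-level logistic regression to these two sources jointly. Their survey has more than a hundred covariates, and they ask whether those absent from the table can improve prediction. In their Malawi analysis, AIC does select such covariates. Their theory gives consistency and asymptotic normality for a fixed model that is assumed to be identified. It does not say when that assumption holds, how many covariates a table can support, or how large the samples must be.

In this article we answer these questions. With individually labeled records, selecting $s$ covariates from $p$ takes a sample size polynomial in $s$ and $\log p$. With a table on one marker it takes at least $\exp\{(4\eta+o(1))s\}$ subjects in each dataset, however many cells the table has. The constant $4\eta$ cannot be improved. For $\log p=o(s)$ it is attained, near every covariate law, by the likelihood of Sheng et al. maximized over sparse models. A single relevant covariate is also expensive: finding it among $p$ candidates takes $\exp\{\Theta(\sqrt{\log p})\}$ subjects under the most favorable law.

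The problem is a form of learning from label proportions (Quadrianto et al., 2009). It is also a nonlinear two-sample instrumental variable problem, with the cell as the instrument. For linear models, Pfister and Peters (2022) and Schur et al. (2026) study the identification of sparse effects. The latter show that $2s$ instruments are necessary, and they derive rates under an assumed restricted eigenvalue. Here we determine how large the nonlinear counterpart of that eigenvalue can be. Unlinked regression (Azadkia and Balabdaoui, 2024; Balabdaoui, Slawski and Steffani, 2025) has no variable shared by the two files, and its theory concerns a fixed dimension. Recent work on missing covariates (Risebrow and Berrett, 2026; Ray Choudhury et al., 2026) treats covariates that are seen with the response in part of the sample.

Several ideas in the proofs come from elsewhere. Lower bounds by the Borsuk–Ulam theorem are standard for nonlinear widths (DeVore, Howard and Micchelli, 1989), and the form we need is the van Kampen–Flores theorem (Matoušek, 2003). Counting analytic functions to prove instability goes back to Kolmogorov and Tikhomirov (1959) and Mandache (2001); see also Koch, Rüland and Salo (2021). Demanet and Nguyen (2015) found noise amplification exponential in $2s$ for linear super-resolution. Our upper bound follows the random perturbation method of Sauer, Yorke and Casdagli (1991) and Hunt and Kaloshin (1999). The new step is a determinant estimate, based on the monotonicity of the link, which holds for every pair of logistic models and is precise enough to match the topological bound.

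Section 2 gives the model and the results. Section 3 describes what they imply for recency tables, and Section 4 is a discussion. The proofs are in Appendices A1–A4.

## 2. Logistic regression with covariates absent from the table

We first define the two datasets and state our conditions. We then give a lower bound and an upper bound, and combine them to obtain the threshold.

### 2.1 Statistical models for the two datasets

Let $X=(1,T,Z)$. The markers $T$ lie in $Q=[-1,1]^r$, the auxiliary covariates $Z$ lie in $[-1,1]^p$, and $(T,Z)$ has law $\mu$. With $\sigma(y)=1/(1+e^{-y})$, the response follows
$$P(Y=1\mid X)=\sigma_\theta(X)=\sigma(a+b^\top T+\gamma^\top Z).$$
The parameter $\theta=(a,b,\gamma)$ lies in
$$\Theta=\{|a|\le B_0,\ |b|_1\le B,\ |\gamma|\le1,\ \gamma\text{ has at most }s\text{ nonzero entries}\}.$$
Here $|\cdot|$ is the Euclidean norm. We assume $p\ge2s+1$ and put $d=s+r+1$.

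The *primary dataset* is an i.i.d. sample $X_1,\dots,X_n$ without labels. The *table* is independent of it and partitions $Q$ into cells $C_1,\dots,C_K$ of positive volume. Cell $k$ has $m_k$ subjects, with $\sum_km_k=m$. The numbers of cases are independent, with
$$m_k^{(1)}\sim\operatorname{Bin}(m_k,P_k(\theta)),\qquad P_k(\theta)=E_\mu[\sigma_\theta(X)\mid T\in C_k].$$
This is the conditional model of Sheng et al., with equal survey weights. We write $N=\min(m,n)$.

Let $\hat P_k(\theta)$ be the mean of $\sigma_\theta(X_i)$ over $T_i\in C_k$, or $1/2$ if there is no such $i$. Their estimator, with best-subset selection, is
$$\hat\theta\in\arg\max_{\theta\in\Theta}\ \sum_k\Big[m_k^{(1)}\log\hat P_k(\theta)+(m_k-m_k^{(1)})\log\{1-\hat P_k(\theta)\}\Big].\tag1$$

### 2.2 Conditions

Fix $\eta>0$. Let $\Omega\subset\mathbb C^r$ be the product of $r$ copies of the open ellipse with foci $\pm1$ and semi-axes $\cosh\eta$ and $\sinh\eta$.

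**A1.** We have $B\sinh\eta<\pi$. The law $\mu$ has a density $f(t,z)$ with respect to $dt\,\nu(dz)$, for some probability measure $\nu$. Each $f(\cdot,z)$ extends holomorphically to $\Omega$, where $|f|\le M$. The marginal density $f_T$ is at least $1/M$ on $Q$.

**A2.** For every $t\in Q$ and every unit vector $v$ with at most $2s$ nonzero entries,
$$\operatorname{Var}(v^\top Z\mid T=t)\ge1/M,\qquad E[(v^\top Z)^4\mid T=t]\le M .$$

**Remark.** Condition A2 excludes collinearity and heavy tails. Condition A1 is produced by measurement error. Let $(T^0,Z)$ have *any* law on $Q\times[-1,1]^p$. Let $T$ be $T^0$ plus independent Gaussian noise with density $g$, and restrict the population to the assay range $T\in Q$. With $\nu$ the law of $Z$, the density is proportional to $E[g(t-T^0)\mid Z=z]$. This is entire and is bounded on $\Omega$ uniformly in $z$, so A1 holds for every $\eta<\operatorname{arsinh}(\pi/B)$.

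Positive constants $c,C$ may change from line to line. They depend only on $r,B_0,B,\eta,M$ and the perturbation size $\tau$ of Section 2.4.

The covariate law is known only through the primary dataset, so we allow it to vary over
$$\mathcal N_n(\mu)=\{\tilde\mu:\ |d\tilde\mu/d\mu-1|\le\tfrac12n^{-1/2}\}.$$
We call $\theta$ *learnable to accuracy $\rho$ at $\mu$* if some estimator has error less than $\rho$ with probability at least $3/4$, for all $\theta\in\Theta$ and all covariate laws in $\mathcal N_n(\mu)$.

### 2.3 A lower bound for every covariate law

Put $\ell=(2\,r!\,s)^{1/r}$ and $H=s\log(p/s)$.

**Theorem 1.** Assume A1 and A2, and fix any table, any admissible $(a,b)$ and any $\rho\in(0,1]$. For $\theta=(a,b,\gamma)$ and $\tilde\theta=(a,b,\tilde\gamma)$ in $\Theta$, write $\varepsilon=\max_k|P_k(\theta)-P_k(\tilde\theta)|$.

(a) There is a pair with disjoint supports and $|\gamma|=|\tilde\gamma|=\rho$ for which $\varepsilon\le C\rho s^2e^{-\eta\ell}$. If $K\le2s-2$, there is such a pair with $\varepsilon=0$.

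(b) For a constant $c_0>0$, there is a pair with $|\gamma|=|\tilde\gamma|=\rho\le|\gamma-\tilde\gamma|$ for which
$$\varepsilon\le C\rho s^2e^{-L},\qquad L=\max\{\eta\ell,\ c_0H^{1/(r+1)},\ c_0H/K\}.$$

(c) For any pair, the laws of the data under $(\mu,\theta)$ and $(\mu,\tilde\theta)$ are within total variation $C\sqrt m\,\varepsilon$, whatever $n$ is. If $|\tilde\gamma|=1$ and $\varepsilon\le c$, there is also a law $\tilde\mu$ with $|d\tilde\mu/d\mu-1|\le C\varepsilon$ such that the laws under $(\mu,\theta)$ and $(\tilde\mu,\tilde\theta)$ are within $C\sqrt n\,\varepsilon$, whatever $m$ is.

(d) If $p\ge16s$, there is a set of at least $e^{H/8}$ unit $s$-sparse vectors with the following property. When $\gamma$ is drawn uniformly from it, every estimator satisfies
$$P(|\hat\gamma-\gamma|<\tfrac12)\le e^{-H/16}+C\sqrt m\,s^2\exp\{-c_0H^{1/(r+1)}\}.$$

The proof is in Appendix A2.

Part (c) shows that neither dataset can compensate for the other. Part (d) shows that the difficulty is not confined to exceptional pairs. The confused models also make different predictions, since Lemma 1 in Appendix A1 gives
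$$E_\mu[(\sigma_\theta-\sigma_{\tilde\theta})^2]\ge c|\gamma-\tilde\gamma|^2.\tag2$$

### 2.4 Coefficient estimation under a perturbed covariate law

No matching upper bound can hold for every law. For example, the sign of a coefficient is not identified when its covariate is symmetric and independent of the others and of $T$. We show that a small random tilt of any law removes every such obstruction.

For a multi-index $j\in\{0,1,\dots\}^r$, put $|j|=\sum_ij_i$ and let $\phi_j(t)=\prod_i\cos(j_i\arccos t_i)$ be the Chebyshev polynomial. The number of indices with $|j|<J$ is $D_J=\binom{J+r-1}{r}$, so
$$J^r/r!\le D_J\le(J+r)^r/r!.$$

A *dictionary* $\psi_1,\dots,\psi_R$ consists of the constant $1$, the $r$ functions $t_i/\cosh\eta$, and at most $p$ functions of $z$ bounded by one. We require each coordinate of $z$ to be, $\nu$-almost everywhere, a linear combination of the latter with coefficients in $[-1,1]$. The coordinates themselves always serve.

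Fix $\tau\in(0,1/2]$, and let the $U_{jl}$ be independent and uniform on $[-1,1]$. Let $\mu^U$ be the law with density proportional to
$$f^U=f\cdot\Big\{1+\frac\tau R\sum_{j}\sum_{l=1}^RU_{jl}\,w_j\phi_j\psi_l\Big\},\qquad w_j=2^{-r}e^{-\eta|j|}\prod_i(1+j_i)^{-2}.\tag3$$
On $\Omega$ we have $|\phi_j|\le e^{\eta|j|}$ and $|\psi_l|\le1$, so the factor in braces is within $\tau$ of one. Hence $\mu^U$ satisfies A1 and A2 with $3M$ in place of $M$.

Write $\bar F_k$ for the Lebesgue average of a function $F$ over $C_k$, and $\|F\|_Q$ for its supremum norm on $Q$. A table *resolves degree $I$* if every polynomial $F$ of total degree less than $I$ satisfies
$$\|F\|_Q\le(4I^3)^r\max_k|\bar F_k|.\tag4$$
It is *balanced* if every cell has volume at least $K^{-2}$ and at least $m/K^3$ subjects.

Appendix A1 verifies (4) in two cases. One is the *Chebyshev grid*, which has cut points $\cos(\pi i/I)$ on each axis and $K=I^r$ cells, each of volume at least $K^{-2}$. The other is any partition into boxes of side at most $1/(2rI^2)$.

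**Theorem 2.** Assume A1 and A2. There are constants $C_1$ and $C$ for which the following holds. Let the table resolve degree $I$, and let the integer $J<I$ satisfy $D_J\ge2d+2$ and $I-J\ge C_1\log I$. Put
$$L^+=\eta J+C\,\frac{s\log(pJ)}{D_J-2d-1}+C\log(RK).$$
With probability at least $1-p^{-s}$ over $U$, the cell probabilities under $\mu^U$ satisfy
$$\max_k|P_k(\theta)-P_k(\tilde\theta)|\ge e^{-L^+}|\theta-\tilde\theta|\qquad\text{for all }\theta,\tilde\theta\in\Theta.\tag5$$
Suppose that this event occurs and that the table is balanced. Then for every $\theta\in\Theta$ and every covariate law in $\mathcal N_n(\mu^U)$, the estimator (1) satisfies
$$|\hat\theta-\theta|\le e^{L^+}\sqrt{\log(pN)/N}\tag6$$
with probability at least $1-1/N$.

The proof is in Appendix A3.

Inequality (5) gives global identification of all sparse models at once, with an explicit modulus. The estimator does not need to know $\mu$, $U$ or $\eta$.

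### 2.5 Model selection

The two bounds meet, including their leading constant.

**Theorem 3 (sharp threshold).** Assume A1 and A2. Let $N\to\infty$ with $\log p=o(\log N)$ and $s/s^*\to\alpha\in(0,\infty)$, where
$$s^*=\frac1{2\,r!}\Big(\frac{\log N}{2\eta}\Big)^r.$$

(a) Let $\alpha>1$. For every $\mu$ and every table, there are two models whose vectors $\gamma,\tilde\gamma$ have unit norm and disjoint supports, whose covariate laws lie in $\mathcal N_n(\mu)$, and whose data laws are within total variation $o(1)$.

(b) Let $\alpha<1$. There is a Chebyshev grid with $(2\,r!+o(1))s$ cells such that, under balanced allocation and for every $\mu$, with probability tending to one over $U$, the estimator (1) learns $\theta$ at $\mu^U$ to accuracy
$$N^{-(1-\alpha^{1/r})/2+o(1)}.$$
If $m\le n$, no estimator, table or covariate law satisfying A1 and A2 gives a better exponent.

In case (a), no procedure can name even one relevant covariate with probability greater than $1/2+o(1)$ under both models. For one marker the threshold is $s^*=(\log N)/(4\eta)$. The $(2+o(1))s$ cells used in (b) are then also optimal, by Theorem 1(a).

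The next result places no restriction on the growth of $p$.

**Theorem 4 (all regimes).** There are constants $M_0$ and $C_0$ for which the following holds when $M\ge M_0$ and $K\ge C_0s$. Let $N^*$ be the least $N$ for which $\theta$ is learnable to accuracy $1/2$ with $m=n=N$, for some law satisfying A1 and A2 and some table with at most $K$ cells. Then
$$c\Lambda-C\le\log N^*\le C\Lambda,\qquad \Lambda=s^{1/r}+(s\log p)^{1/(r+1)}+\frac{s\log p}{K}.$$

The proofs of Theorems 3 and 4 are in Appendix A4.

The first term of $\Lambda$ is the cost of estimating $s$ coefficients. The second is the cost of finding them among $p$ candidates. The third is the cost of a coarse table.

## 3. Implications for HIV recency tables

The optical density table used by Sheng et al. has six cells. The exact equality in Theorem 1(a) uses neither A1 nor A2. Hence, for any survey with at least nine auxiliary covariates, there are two models with at most four auxiliary covariates each, and none in common, that produce exactly the same table.

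A finer table removes this exact ambiguity but leaves the threshold in place. The pair in the first statement of Theorem 1(a) has nearly equal values of $P(Y=1\mid T=t)$ at *every* $t$. Its two joint laws of $(T,Y)$ therefore have density ratio $1+O(\rho s^2e^{-\eta\ell})$, and so do its two laws of $T$ given $Y$. Thus the lower bound on the cohort size persists if individual $(T,Y)$ records are released, and it persists under case-control sampling.

For one marker measured with Gaussian error, we may let $\eta$ increase to $\operatorname{arsinh}(\pi/B)$. At most
$$(1+o(1))\,\frac{\log N}{4\operatorname{arsinh}(\pi/B)}$$
covariates can then be selected, however strongly they are related to the true marker. By (2), the two confused models also give recency rates that differ by a constant on a subgroup of constant size, namely $\{\sigma_\theta>\sigma_{\tilde\theta}\}$ or $\{\sigma_\theta<\sigma_{\tilde\theta}\}$.

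## 4. Discussion

Auxiliary covariates can be learned without ever being paired with a label, and the likelihood of Sheng et al. learns them with the best possible exponent. However, their number grows only as $(\log N)^r$. Doubling the number of covariates supported by one marker requires squaring both sample sizes, whereas cross-tabulating a second marker raises the power of the logarithm. This favors publishing joint tables. It also favors collecting partial labels within the survey, as in Yang et al. (2023).

The results have limits. Theorem 3 is sharp over the class A1–A2 and near each of its members, but a particular law can be much harder. In particular, we do not claim that laws generated by Gaussian error attain the constant. Some smoothness is essential, since covariates equal to cell indicators are effectively tabulated. Theorem 4 determines the exponent only up to constant factors. Finally, we assume a correctly specified model, and we make no claim that (1) can be computed in polynomial time.

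## Appendix A1. Preliminaries

**Polynomial approximation.** Let $F$ be bounded and holomorphic on $\Omega$, with supremum norm $\|F\|_\Omega$. Write $F=\sum_jc_j(F)\phi_j$, and let $\Pi_JF$ be the sum over $|j|<J$. Bernstein's estimate (Trefethen, 2013, Theorem 8.1), applied in each variable, gives
$$|c_j(F)|\le2^re^{-\eta|j|}\|F\|_\Omega,\qquad\|F-\Pi_JF\|_Q\le C(J+1)^{r-1}e^{-\eta J}\|F\|_\Omega.\tag7$$
The $\phi_j$ are orthogonal under the product arcsine law $\lambda$ on $Q$, with $2^{-r}\le\int\phi_j^2\,d\lambda\le1$.

**The regression curve.** Define
$$G_\theta(t)=\int\sigma_\theta(x)f(t,z)\,\nu(dz)=f_T(t)\,P(Y=1\mid T=t).$$
For distinct $\theta,\tilde\theta\in\Theta$, put $\delta=|\tilde\theta-\theta|$ and $u=(\tilde\theta-\theta)/\delta=(u_a,u_b,u_z)$. Then
$$\sigma_{\tilde\theta}(x)-\sigma_\theta(x)=\delta\,(u^\top x)\,\kappa(x),\qquad\kappa(x)=\int_0^1\sigma'\{(\theta+y\delta u)^\top x\}\,dy.$$
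For $t\in\Omega$, the argument of $\sigma'$ lies in the strip $|\operatorname{Im}|\le B\sinh\eta<\pi$. On this strip $\sigma$, $\sigma'$ and $\sigma''$ are holomorphic and bounded. Since $u_z$ has at most $2s$ nonzero entries, $|u^\top x|\le C\sqrt s$. Therefore $G_\theta$ is holomorphic on $\Omega$, and
$$\|G_\theta-G_{\tilde\theta}\|_\Omega\le C\sqrt s\,|\theta-\tilde\theta|,\qquad|P_k(\theta)-P_k(\tilde\theta)|\le M\|G_\theta-G_{\tilde\theta}\|_Q.\tag8$$

**Lemma 1.** Conditionally on $T=t$, for any $t\in Q$:

(a) $c\le E\sigma_\theta\le1-c$ and $E\kappa\ge c$.

(b) $E[(u^\top X)^2\kappa]\ge E[(u^\top X)^2\kappa^2]\ge c|u_z|^2$.

(c) $\operatorname{Var}(\sigma_\theta)\ge c$ if $|\gamma|=1$.

*Proof.* By A2, the event $\mathcal A=\{|\gamma^\top Z|\le A_0,\ |\tilde\gamma^\top Z|\le A_0\}$ fails with probability at most $2M/A_0^4$. On $\mathcal A$, the quantities $\sigma_\theta$, $1-\sigma_\theta$ and $\kappa$ are bounded below by a constant depending on $A_0$. This proves (a).

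For (b), the first inequality holds because $0<\kappa\le1/4$. For the second, assume $u_z\ne0$ and put $W=u^\top X/|u_z|$. By A2, $EW^2\ge1/M$ and $E(W-EW)^4\le16M$. Hence $EW^4\le C(EW^2)^2$. By Cauchy–Schwarz, $E[W^2\mathbf 1_{\mathcal A^c}]\le EW^2/2$ when $A_0$ is a large constant. Thus $E[W^2\kappa^2]\ge c$.

For (c), let $Z^*$ be a conditionally independent copy of $Z$. Then $2\operatorname{Var}(\sigma_\theta)=E\{\sigma_\theta(1,t,Z)-\sigma_\theta(1,t,Z^*)\}^2$. Repeat the argument for (b) with $W=\gamma^\top(Z-Z^*)$ and the event that $|\gamma^\top Z|$ and $|\gamma^\top Z^*|$ are at most $A_0$. ∎

**Verification of (4).** Consider the Chebyshev grid with $r=1$. Let $F$ have degree less than $I$, and put $V(t)=\int_{-1}^tF$. At the cut points, $|V|\le2\max_k|\bar F_k|$. Since $V$ has degree at most $I$, discrete cosine inversion bounds each of its Chebyshev coefficients by $4\max_k|\bar F_k|$. As $|\phi_j'|\le j^2$, we get $\|F\|_Q\le4I^3\max_k|\bar F_k|$. For general $r$, apply this in one variable at a time. Each interval has length at least $1-\cos(\pi/I)\ge2/I^2$, which gives the stated volume bound.

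For boxes of side at most $1/(2rI^2)$, use Markov's inequality $\|\partial_iF\|_Q\le I^2\|F\|_Q$. On a cell whose closure contains a maximizer of $|F|$, the polynomial keeps its sign and has modulus at least $\|F\|_Q/2$. This gives (4).

## Appendix A2. Proof of Theorem 1

The following is a form of the van Kampen–Flores theorem. We include a short proof.

**Lemma 2.** Let $\Xi$ be a continuous map from the $s$-sparse vectors of norm $\rho$ in $\mathbb R^{2s+1}$ to $\mathbb R^{2s-2}$. Then $\Xi(\gamma)=\Xi(\tilde\gamma)$ for two such vectors with disjoint supports.

*Proof.* Extend $\Xi$ continuously to all $s$-sparse vectors by $\Xi^*(w)=|w|\,\Xi(\rho w/|w|)$ and $\Xi^*(0)=0$. The unit vectors $y\in\mathbb R^{2s+1}$ with $\sum_iy_i=0$ form a sphere of dimension $2s-1$. For such $y$, put
$$w=y-\operatorname{median}(y)\,(1,\dots,1).$$
Then $w$ is nonzero, and it is a continuous odd function of $y$. Its positive and negative parts $w_+$ and $w_-$ are $s$-sparse and have disjoint supports. The map
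$$y\mapsto\big(\Xi^*(w_+)-\Xi^*(w_-),\ |w_+|-|w_-|\big)\in\mathbb R^{2s-1}$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At that zero $|w_+|=|w_-|>0$. Rescale both vectors to norm $\rho$. ∎

**Part (a).** We use the first $2s+1$ covariates. If $K\le2s-2$, apply Lemma 2 to $\gamma\mapsto(P_k(a,b,\gamma))_k$, padded with zeros.

In general, let $J\ge0$ be the largest integer with $D_J\le2s-2$. The bounds on $D_J$ give $\ell-C\le J\le\ell$. Apply Lemma 2 to $\gamma\mapsto(c_j(G_{(a,b,\gamma)}))_{|j|<J}$. For the resulting pair, $\Pi_J(G_\theta-G_{\tilde\theta})=0$. By (7) and (8),
$$\|G_\theta-G_{\tilde\theta}\|_Q\le C\rho\sqrt s\,(J+1)^{r-1}e^{-\eta J}\le C\rho s^2e^{-\eta\ell}.$$
The bound on $\varepsilon$ follows from (8). Dividing by $f_T$ gives the pointwise bound used in Section 3.

**Part (b).** Suppose first that $p<16s$, so that $H\le s\log16$. If $K\le2s-2$, part (a) gives $\varepsilon=0$. Otherwise $K\ge s$, so $L=\eta\ell$ for small $c_0$, and part (a) applies again.

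Now let $q=\lfloor p/s\rfloor\ge16$. Form $s$ disjoint blocks of $q$ covariates. A word in $\{1,\dots,q\}^s$ selects one covariate from each block. At most $2^sq^{s/2}$ words lie within Hamming distance less than $s/2$ of a given word. A greedy choice therefore yields at least
$$(q/4)^{s/2}\ge q^{s/4}\ge e^{H/8}$$
words at mutual distance at least $s/2$. Give each selected covariate the coefficient $\rho/\sqrt s$. We obtain a set $\mathcal C$ of vectors of norm $\rho$, at mutual distance at least $\rho$.

By (8), the functions
$$F_\gamma=\frac{G_{(a,b,\gamma)}-G_{(a,b,0)}}{C\rho\sqrt s},\qquad\gamma\in\mathcal C,$$
satisfy $\|F_\gamma\|_\Omega\le1$. Their coefficient vectors $(c_j(F_\gamma))_{|j|<J}$ lie in $[-2^r,2^r]^{D_J}$. Divide this cube into at most $\exp(CJ^{r+1})$ boxes of side at most $e^{-\eta J}$. Take $J=\lfloor cH^{1/(r+1)}\rfloor$, with $c$ so small that there are at most $e^{H/16}$ boxes. By (7), two members of the same box satisfy
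$$\|F_\gamma-F_{\tilde\gamma}\|_Q\le\{D_J+C(J+1)^{r-1}\}e^{-\eta J}\le Ce^{-\eta J/2}.$$
For small $c_0$, any two members of a box thus have
$$\varepsilon\le C\rho\sqrt s\,\exp\{-c_0H^{1/(r+1)}\}.\tag9$$
Some box contains two members of $\mathcal C$.

Similarly, the vectors $(P_k(a,b,\gamma)-P_k(a,b,0))_k/(C\rho\sqrt s)$ lie in $[-1,1]^K$. Divide each axis into $\lfloor e^{H/(16K)}\rfloor$ equal intervals. Two members of $\mathcal C$ share one of the resulting boxes, and for them $\varepsilon\le C\rho\sqrt s\,e^{-H/(16K)}$. The best of these two pairs and the pair of part (a) proves (b).

**Part (c).** By Lemma 1(a), the Kullback–Leibler divergence between the two tables is at most
$$\sum_km_k\frac{\{P_k(\theta)-P_k(\tilde\theta)\}^2}{P_k(\tilde\theta)\{1-P_k(\tilde\theta)\}}\le Cm\varepsilon^2.$$
The primary dataset has the same law in both models. Pinsker's inequality gives the first claim.

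For the second claim, let $V_k=\operatorname{Var}_\mu(\sigma_{\tilde\theta}\mid T\in C_k)$. Lemma 1(c) gives $V_k\ge c$. For $t\in C_k$, define
$$\frac{d\tilde\mu}{d\mu}(x)=1+\frac{P_k(\theta)-P_k(\tilde\theta)}{V_k}\{\sigma_{\tilde\theta}(x)-P_k(\tilde\theta)\}.$$
This is within $C\varepsilon$ of one, and it preserves the mass of each cell. Direct integration gives $E_{\tilde\mu}[\sigma_{\tilde\theta}\mid T\in C_k]=P_k(\theta)$. The tables under $(\mu,\theta)$ and $(\tilde\mu,\tilde\theta)$ therefore have the same law. The divergence between the primary datasets is at most $Cn\varepsilon^2$, and Pinsker's inequality applies again.

**Part (d).** Use $\mathcal C$ with $\rho=1$. Replace the data law of each $\gamma\in\mathcal C$ by that of a fixed member of its coefficient box. By (9) and part (c), this changes each probability by at most $C\sqrt{ms}\,\exp\{-c_0H^{1/(r+1)}\}$. The events $\{|\hat\gamma-\gamma|<1/2\}$ are disjoint, so after the replacement their probabilities sum to at most one within each box. Their average over $\mathcal C$ is then at most $e^{H/16}/e^{H/8}$. ∎

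## Appendix A3. Proof of Theorem 2

Write $D=D_J$ and $A=(4I^3)^r$. By (4), the cell averages determine a polynomial of degree less than $I$. Hence $K\ge D_I\ge\max(I,s)$. We also have $s\le D\le CI^r$.

For distinct $\theta,\tilde\theta\in\Theta$, define
$$F(t)=\int(u^\top x)\,\kappa(x)\,f^U(t,z)\,\nu(dz).$$
Then $\|F\|_\Omega\le C\sqrt s$. Since $f^U\le2M$, the cell probabilities under $\mu^U$ satisfy
$$|P_k(\tilde\theta)-P_k(\theta)|\ge\delta\,|\bar F_k|/(2M).\tag{10}$$
We bound $\max_k|\bar F_k|$ from below, simultaneously for all pairs.

**Step 1: linear functionals of the table.** Fix $i$ with $|i|<J$. For polynomials $g$ of degree less than $I$, (4) shows that $(\bar g_k)_k\mapsto\int g\phi_i\,d\lambda$ is a well-defined functional of norm at most $A$ on a subspace of $(\mathbb R^K,|\cdot|_\infty)$. Extend it to $\mathbb R^K$ with the same norm. For any bounded $g$, let $\Phi_i(g)$ be its value at $(\bar g_k)_k$.

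Now let $g$ be bounded and holomorphic on $\Omega$ and real on $Q$. Comparing $g$ with $\Pi_Ig$ and using (7), we obtain
$$\Big|\Phi_i(g)-\int g\phi_i\,d\lambda\Big|\le\xi\|g\|_\Omega,\qquad\|g\|_Q\le A\max_k|\bar g_k|+\xi\|g\|_\Omega,\tag{11}$$
where $\xi=CI^{4r}e^{-\eta I}$. Given any small constant $c_1\le1$, we can choose $C_1$ so that
$$Ds^2\xi e^{\eta J}\le CI^{7r}e^{-\eta(I-J)}\le c_1.\tag{12}$$
Define $\Psi(g)=(e^{\eta|i|}\Phi_i(g))_{|i|<J}\in\mathbb R^D$. By (7), (11) and (12),
$$|\Psi(g)|_\infty\le C\|g\|_\Omega,\qquad|\Psi(g)|_\infty\le Ae^{\eta J}\max_k|\bar g_k|.\tag{13}$$

**Step 2: pairs with $|u_z|\le1/(8\sqrt s)$.** For these pairs $|u_z^\top z|\le1/4$ and $|u_a|+|u_b|_1\ge3/4$. At a suitable corner $t_0$ of $Q$, the quantity $u^\top x$ therefore has the same sign for all $z$ and has modulus at least $1/2$. Since $f^U\ge f/2$, Lemma 1(a) gives $|F(t_0)|\ge c$. For small $c_1$, (11) and (12) then give
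$$\max_k|\bar F_k|\ge c/A$$
for every $U$.

**Step 3: one pair with $|u_z|>1/(8\sqrt s)$.** Put $h_l(t)=\int\psi_l\,(u^\top x)\,\kappa f\,d\nu$. By (3),
$$F=F^0+\frac\tau R\sum_{j,l}U_{jl}\,w_j\phi_jh_l,$$
where $F^0$ does not depend on $U$.

By the definition of a dictionary, $u^\top x=\sum_lv_l\psi_l$ with $|v_l|\le C\sqrt s$. Consider
$$h=\sum_lv_lh_l=\int(u^\top x)^2\,\kappa f\,d\nu .$$
This is where the monotonicity of the link enters: Lemma 1(b) gives $h\ge c/s$ on all of $Q$. We also have $\|h\|_\Omega\le Cs$.

It follows that the symmetric matrix $[\int\phi_i\phi_jh\,d\lambda]_{|i|,|j|<J}$ has all eigenvalues at least $c/s$. By (11) and (12), the matrix $[\Phi_i(\phi_jh)]$ differs from it in operator norm by at most
$$D\,\xi\,e^{\eta J}\,Cs\le Cc_1/s.$$
For small $c_1$, all singular values of $[\Phi_i(\phi_jh)]$ are thus at least $c/s$.

We next multiply row $i$ by $e^{\eta|i|}$ and column $j$ by $w_j$. The exponential factors cancel in the determinant, because $w_je^{\eta|j|}\ge2^{-r}J^{-2r}$. Hence
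$$\big|\det[\Psi(w_j\phi_jh)]_{|j|<J}\big|\ge(cs^{-1}J^{-2r})^D.$$
Expand each column using $h=\sum_lv_lh_l$, and note that $\sum_l|v_l|\le CR\sqrt s$. By multilinearity there are indices $l(j)$ such that
$$\big|\det[\Psi(w_j\phi_jh_{l(j)})]_{|j|<J}\big|\ge(cR^{-1}s^{-3/2}J^{-2r})^D.$$

Condition on all of $U$ except the $D$ variables $U_{j,l(j)}$. Then $\Psi(F)$ is an affine function of these variables, and its linear part is $\tau/R$ times the last matrix. The change of variables formula gives, for every $\zeta>0$,
$$P\{|\Psi(F)|_\infty\le\zeta\}\le(CR^2s^{3/2}J^{2r}\zeta)^D.\tag{14}$$

**Step 4: all pairs with $|u_z|>1/(8\sqrt s)$.** Fix sets $S$ and $\tilde S$ of $s$ covariates, and consider the pairs supported on them. Encode a pair by $(\omega,u,\delta)$, where $\omega$ lists $a$, $b$ and the entries of $\gamma$ on $S\cap\tilde S$. The code lies in a ball of constant radius in dimension
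$$(r+1+|S\cap\tilde S|)+(r+1+|S\cup\tilde S|)+1=2d+1.$$

On $S\setminus\tilde S$ we have $\gamma=-\delta u_z$, and $\tilde\theta=\theta+\delta u$. So $\theta$ and $\tilde\theta$ are $C$-Lipschitz functions of the code. Since $\sigma'$ and $\sigma''$ are bounded on the strip, $F$ is a $Cs$-Lipschitz function of the code in the norm $\|\cdot\|_\Omega$, for every $U$. This includes pairs with arbitrarily small $\delta$.

For $\zeta\le1$, choose a $\zeta$-net of these codes, consisting of at most $(C/\zeta)^{2d+1}$ of them. If some pair has $|\Psi(F)|_\infty\le\zeta$, then by (13) some net point has $|\Psi(F)|_\infty\le Cs\zeta$. There are at most $p^{2s}$ choices of $(S,\tilde S)$. By (14), the probability that any such pair exists is at most
$$p^{2s}\,\Gamma^D\,\zeta^{D-2d-1},\qquad\Gamma=CR^2s^{5/2}J^{2r}\ge1.$$
This equals $p^{-s}$ when
$$\log\frac1\zeta=\log\Gamma+\frac{3s\log p+(2d+1)\log\Gamma}{D-2d-1}.$$
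We have $\log\Gamma\le C\log(pJ)$, $\log\Gamma\le C\log(RK)$ and $\log A\le C\log K$. Outside the exceptional event, (13) gives $\max_k|\bar F_k|\ge\zeta e^{-\eta J}/A$. Together with Step 2 and (10), this proves (5).

**Step 5: the estimator.** Put $\hat y_k=m_k^{(1)}/m_k$ and
$$e_N=CK^{3/2}\sqrt{s\log(pNK)/N}.$$
We may assume that $e_N$ is smaller than a small constant. Otherwise (6) holds trivially after enlarging the constant in $L^+$, because $\Theta$ is bounded.

A law in $\mathcal N_n(\mu^U)$ has cell probabilities within $Cn^{-1/2}$ of the $P_k$, uniformly over $\Theta$. It gives each cell mass at least $cK^{-2}$. By Chernoff's bound, every cell contains at least $cn/K^2$ survey points, except with probability $1/(3N)$.

The set $\Theta$ has a $1/N$-net of size at most $p^s(CN)^d$, and $\sigma_\vartheta(x)$ is $C\sqrt s$-Lipschitz in $\vartheta$. Apply Hoeffding's inequality on this net, conditionally on the cell memberships. Apply it also to the binomial counts, using $m_k\ge m/K^3$. With probability at least $1-1/N$,
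$$\max_k\sup_{\vartheta\in\Theta}|\hat P_k(\vartheta)-P_k(\vartheta)|\le e_N,\qquad\max_k|\hat y_k-P_k(\theta)|\le e_N.$$

On this event, $\hat P_k(\theta)$ is bounded away from $0$ and $1$ by Lemma 1(a). Let $\operatorname{kl}$ denote the Bernoulli divergence. Pinsker's inequality and the definition of $\hat\theta$ give
$$2\sum_km_k\{\hat y_k-\hat P_k(\hat\theta)\}^2\le\sum_km_k\operatorname{kl}(\hat y_k,\hat P_k(\hat\theta))\le\sum_km_k\operatorname{kl}(\hat y_k,\hat P_k(\theta))\le Cme_N^2.$$
Hence $\max_k|P_k(\hat\theta)-P_k(\theta)|\le CK^{3/2}e_N$. Apply (5), and absorb the powers of $K$ and of $s\le K$ into $L^+$. This proves (6). ∎

## Appendix A4. Proofs of Theorems 3 and 4

We use the two-point argument. If two parameters are at distance at least $\rho$ and their data laws are at total variation less than $1/2$, then $\theta$ is not learnable to accuracy $\rho/2$.

**Proof of Theorem 3.** The hypotheses give $\eta\ell=\{\alpha^{1/r}/2+o(1)\}\log N$, $s=N^{o(1)}$ and $\log p=o(\ell)$.

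For (a), the pair of Theorem 1(a) with $\rho=1$ has $\sqrt N\varepsilon\to0$. Use the first claim of Theorem 1(c) if $N=m$, and the second if $N=n$. In the second case $\tilde\mu\in\mathcal N_n(\mu)$ for large $N$.

For (b), put
$$k=\sqrt{\ell\log p},\qquad J=\lceil\ell+k\rceil,\qquad I=J+\lceil2C_1\log J\rceil.$$
Then $k\to\infty$ and $k=o(\ell)$. For large $N$ we have $I-J\ge C_1\log I$. Since $D_J\ge J^r/r!\ge2s(1+rk/\ell)$, we also have $D_J-2d-1\ge sk/\ell$.

The Chebyshev grid has $K=I^r=(2\,r!+o(1))s$ cells, and
$$L^+=\eta\ell+O\big(\sqrt{\ell\log p}+\log p\big)=(1+o(1))\eta\ell.$$
The stated accuracy follows from (6).

If $m\le n$, apply Theorem 1(a) and (c) with $\rho=cs^{-2}e^{\eta\ell}/\sqrt m$, which is less than one for large $N$. For small $c$ the total variation is less than $1/2$. So accuracy $\rho/2=N^{-(1-\alpha^{1/r})/2+o(1)}$ is not attainable. ∎

**Proof of Theorem 4.** We have $s\log p=H+s\log s$ and $K\ge s$. Both $(s\log s)^{1/(r+1)}$ and $\log s$ are at most $Cs^{1/r}$. Hence $L\ge c\Lambda$ for every table with at most $K$ cells. Theorem 1(b) and (c) with $\rho=1$ give
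$$\log N^*\ge2L-4\log s-C\ge c\Lambda-C.$$

For the upper bound we first choose a law with a short dictionary. Draw $\lceil Cs^4\log p\rceil$ independent uniform vectors from $\{-1,1\}^p$. There are at most $(p+1)^4$ monomials of degree at most four. By Hoeffding's inequality, there is a draw for which all their empirical means are within $1/(8s^2)$ of their expectations.

Let $Z$ be uniform on this list, and let $T$ be independent of $Z$ and uniform on $Q$. A unit vector $v$ with at most $2s$ nonzero entries has $|v|_1^2\le2s$. Therefore $\operatorname{Var}(v^\top Z)\ge1/2$ and $E(v^\top Z)^4\le4$. Conditions A1 and A2 hold with constant $\max(4,2^r)$, and we take $M_0$ to be three times this value.

For the dictionary, use the indicators of the distinct values of $Z$ if there are at most $p$ of them, and the coordinates otherwise. In both cases $R\le Cs^4\log p$, so $\log R\le C\Lambda$.

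Now put
$$D^*=\min\{K,\ C_0s+(s\log p)^{r/(r+1)}\},\qquad I=\lfloor(D^*)^{1/r}\rfloor,\qquad J=\lfloor I/2\rfloor.$$
The Chebyshev grid has $I^r\le K$ cells. For large $C_0$ we have $I-J\ge C_1\log I$ and $D_J\ge cD^*\ge4d+2$. Theorem 2 with $\tau=1/2$ then provides a law $\mu^U$ for which
$$L^+\le C(D^*)^{1/r}+C\,\frac{s\log p}{D^*}+C\log(RD^*)\le C\Lambda.$$
Take $N=\lceil e^{C\Lambda}\rceil$ with a large constant $C$, and allocate the subjects as equally as possible among the cells. The table is then balanced. Since $\log\log p\le C\Lambda$, the bound (6) is less than $1/2$, and it holds with probability at least $3/4$. ∎
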